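# A Short Proof of the Recall Formula for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selection committees often rank applicants by a weighted sum of grades, even when merit is not linear in the grades. Cohen-Addad, Gavva, Karthik C. S., Mathieu and Namrata computed the cost of this practice in a model where $N$ applicants are independent uniform points of $[0,1]^d$, merit is the normalized $\ell_p$-norm, and a least squares fit is used to admit half of the applicants. As $N$ and then $d$ tend to infinity, the recall tends to $1-\theta_p/\pi$ for an explicit angle $\theta_p$. We give a short proof for every fixed $p\in[1,\infty]$. It uses only the law of large numbers, the central limit theorem and elementary geometry, with no estimate of a median and no Gaussian integral. Separately, using a standard singular value bound, we show that the same limit holds in probability whenever $d\to\infty$ and $N/d\to\infty$.

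## 1 Introduction

A linear score is easy to publish and to audit, but it rewards only one kind of profile. Suppose that success in some group depends mostly on an applicant's best subject. A weighted average of grades will then miss some of the strongest members of that group, even if the weights are learnt from that group alone.

Cohen-Addad et al. [1] turned this observation into an exact formula. Their derivation passes through a quadratic optimization, asymptotics of medians, an inverse covariance matrix and a double integral. Yet the answer is just an angle divided by $\pi$. How much of the calculation is needed?

### 1.1 State-of-the-Art

The comparison of two rankings through their top halves goes back at least to 1899, when Sheppard [2] found the probability that two correlated Gaussian variables both exceed their medians. Blomqvist [3] later studied the corresponding sample statistic. The proof of Sheppard's formula by rotation invariance is classical, and is familiar from the hyperplane rounding of Goemans and Williamson [4]. Chow and Teugels [5] studied the asymptotic independence of sums and maxima, which is the phenomenon behind the case $p=\infty$.

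More recently, Kabluchko, Prochno and Thäle [6, Theorem 1.1 and Corollary 2.3] proved a joint central limit theorem for several norms of a random point in an $\ell_p$-ball, and expressed limiting volumes as Gaussian quadrant probabilities. Their results include the cube. In particular, the covariance (3) below appears there, and our Theorem 3 for finite $p$ follows from their work and Sheppard's formula. We cite these works for credit, and assume none of their results.

The only earlier proof of the recall formula that we know of is in [1, Appendix A]. We keep its plan of comparing regression with the $\ell_1$-norm and then applying the central limit theorem.

### 1.2 Our Results

First, we give a shorter proof of the main theorem of [1], in the same model and with the same order of limits, namely $N\to\infty$ and then $d\to\infty$ (Theorem 1). The following table shows what is removed.

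| Step | In [1] | Here |
|---|---|---|
| Regression weights | Differentiate a quadratic form, compute its matrix, perturb the minimizer | Permute the attributes in the least squares formula |
| Admission cutoffs | Pass to population medians and use their asymptotics | Two initial segments of a ranking are nested |
| Limiting probability | Invert the covariance matrix and use a double integral formula | Measure the angle of a sector |

The proof also covers $p=\infty$, which is asserted in [1] but is not reached by the calculation with $p$-th powers given there.

Next, as a supplement, we show that $N$ and $d$ may tend to infinity together, provided that $N/d\to\infty$ (Proposition 1). Theorem 1 does not depend on this.

### 1.3 Outline of the Article

We begin with the model and the theorem (Section 2), and then discuss the order of the limits (Section 3). The whole proof of Theorem 1 is in Appendix A. The supplement is proved in Appendix B.

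## 2 Our Message: The Medians Need Not Be Located

Throughout, $p\in[1,\infty]$ is fixed, $X=(U_1,\dots,U_d)$ is uniform on $[0,1]^d$, and $\mathbf 1$ is the all-ones vector of $\mathbb R^d$. For $x\in[0,1]^d$, put
$$s(x)=\mathbf 1\cdot x,\qquad y(x)=d^{-1/p}\|x\|_p ,$$
where $1/\infty=0$.

**Our Message.** Given a score, compare the top half of the applicants with the set of applicants who score above some threshold. One of these sets contains the other, so the number of applicants on which they disagree is exactly the difference of their sizes. We may therefore use any convenient threshold that about half of the applicants pass, without asking how far it is from the median. With the right thresholds, the two selections become, in the limit, two half-planes through the origin.

**Setting.** A type aware mechanism fits a separate predictor to each group, so it suffices to consider one group. Its applicants $x_1,\dots,x_N$, with $N\ge2$, are independent copies of $X$. Let $A$ be the $N\times d$ matrix with these rows, and let $\vec y=(y(x_i))_{i\le N}$. As in [1], linear regression returns a vector $\hat\beta$ minimizing $\|A\beta-\vec y\|_2$.

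Let $L$ be the $\lfloor N/2\rfloor$ applicants with the largest values of $\hat\beta\cdot x$, and let $T$ be the $\lfloor N/2\rfloor$ applicants with the largest values of $\|x\|_p$. Ties are broken arbitrarily. Thus $L$ is the selection made by regression, $T$ is the optimal selection, and the recall is
$$R_{N,d}=\frac{|L\cap T|}{|T|}.$$

**Theorem 1** (Cohen-Addad et al. [1]). *Fix $p\in[1,\infty]$. In the setting above, for every $d$, the recall $R_{N,d}$ converges almost surely to a constant $R_d$ as $N\to\infty$. Moreover,*
$$\lim_{d\to\infty}R_d=1-\frac{\theta_p}{\pi},\qquad\text{where}\quad \theta_p=\tan^{-1}\sqrt{\frac{(p+2)^2}{6p+3}-1}$$
*for finite $p$, and $\theta_\infty=\pi/2$.*

## 3 On the Order of the Limits

The statement in [1] lets the numbers of applicants and attributes both grow, and its proof sends $N$ to infinity first. Some restriction of this kind is necessary. If $N\le d$, then almost surely the rows of $A$ are linearly independent and the labels are distinct. Regression then fits every label exactly, and the recall is $1$.

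On the other hand, it is enough to have many applicants per attribute.

**Proposition 1.** *Fix $p\in[1,\infty]$. In the setting of Section 2, if $d\to\infty$ and $N/d\to\infty$, then $R_{N,d}\to1-\theta_p/\pi$ in probability.*

## 4 Conclusion

In the uniform model, the recall formula rests on three facts. Symmetric data give equal regression weights in the limit. Nested selections of nearly equal size nearly coincide. Finally, a standard Gaussian vector in the plane has a uniformly distributed direction. For finite $p$, the only quantity left to compute is $\cos\theta_p$, the correlation between one grade and its $p$-th power.

## A Proof of Theorem 1

Consider the following subsets of the cube:
$$H=\{x: s(x)>d/2\},\qquad F_t=\{x:\|x\|_p>t\}.$$
The reflection $x\mapsto\mathbf 1-x$ shows that $\operatorname{vol}(H)=1/2$. We first reduce the recall to a volume, leaving the threshold $t$ free.

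**Theorem 2.** *For fixed $d$, the recall $R_{N,d}$ converges almost surely to a constant $R_d$, and for every $t$,*
$$|R_d-2\operatorname{vol}(H\cap F_t)|\le|2\operatorname{vol}(F_t)-1|.$$

*Proof.* All limits in this proof are almost sure, as $N\to\infty$. Let $M=\mathbb E[XX^T]$ and $v=\mathbb E[y(X)X]$. The matrix $M$ is invertible because the cube lies in no hyperplane. By the least squares formula and the law of large numbers,
$$\hat\beta=(A^TA/N)^{-1}(A^T\vec y/N)\to M^{-1}v .$$
Permuting the attributes preserves $M$ and $v$, so $M^{-1}v=b\mathbf 1$ for some scalar $b$. Since $M$ and $v$ have positive entries, $b>0$. Hence the score $f(x)=\hat\beta\cdot x/b$ ranks the applicants as regression does, and $f\to s$ uniformly on the cube.

Let $\mu(B)$ be the fraction of applicants lying in a set $B$. Put $\tau=\lfloor N/2\rfloor/N$ and $\hat H=\{x:f(x)>d/2\}$. The applicants in $L$ and those in $\hat H$ form two initial segments of one ranking, so they are nested. The same holds for $T$ and $F_t$. Writing $\triangle$ for symmetric difference, we get
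$$\mu(L\triangle\hat H)=|\mu(\hat H)-\tau|,\qquad \mu(T\triangle F_t)=|\mu(F_t)-\tau|.$$
Therefore
$$\begin{aligned}|\mu(L\cap T)-\mu(H\cap F_t)|&\le\mu(L\triangle\hat H)+\mu(\hat H\triangle H)+\mu(T\triangle F_t)\\&\le2\mu(\hat H\triangle H)+|\mu(H)-\tau|+|\mu(F_t)-\tau|.\end{aligned}\tag{1}$$

For each rational $\varepsilon>0$, the set $\hat H\triangle H$ eventually lies in the slab $\{|s-d/2|\le\varepsilon\}$, which has volume at most $2\varepsilon$. So $\mu(\hat H\triangle H)\to0$ by the law of large numbers. Apply the same law to $H$, $F_t$ and $H\cap F_t$. Since $R_{N,d}=\mu(L\cap T)/\tau$ and $\tau\to1/2$, inequality (1) gives
$$\limsup_{N\to\infty}|R_{N,d}-2\operatorname{vol}(H\cap F_t)|\le|2\operatorname{vol}(F_t)-1|.\tag{2}$$
As $\operatorname{vol}(F_t)$ decreases continuously from $1$ to $0$, the right side vanishes for some $t$. Thus $R_{N,d}$ converges to a constant, and (2) is then the stated bound. □

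It remains to choose a convenient threshold.

**Theorem 3.** *Let $t=(d/(p+1))^{1/p}$ if $p<\infty$, and let $t=2^{-1/d}$ if $p=\infty$. As $d\to\infty$,*
$$\operatorname{vol}(F_t)\to\frac12,\qquad \operatorname{vol}(H\cap F_t)\to\frac{\pi-\theta_p}{2\pi}.$$

*Proof.* Suppose that $p<\infty$. For $q\in\{1,p\}$, put
$$Z_q=\frac1{\sqrt d}\sum_{j=1}^d\frac{(q+1)U_j^q-1}{q}.$$
Then $X\in H$ exactly when $Z_1>0$, and $X\in F_t$ exactly when $Z_p>0$. Since $\mathbb E[U_j^q]=1/(q+1)$, the summands have mean zero, and
$$\mathbb E[Z_qZ_{q'}]=\frac1{qq'}\left(\frac{(q+1)(q'+1)}{q+q'+1}-1\right)=\frac1{q+q'+1}.\tag{3}$$
Choose vectors $a_1,a_p\in\mathbb R^2$ whose Gram matrix is this covariance matrix. The angle between them has cosine $\sqrt{3(2p+1)}/(p+2)$, so it equals $\theta_p$.

By the central limit theorem, $(Z_1,Z_p)$ converges in distribution to $(a_1\cdot G,\ a_p\cdot G)$, where $G$ is a standard Gaussian vector in the plane. Neither limiting coordinate has an atom at $0$, so the probabilities of the sign patterns converge. The conditions $a_1\cdot G>0$ and $a_p\cdot G>0$ define two half-planes, which meet in a sector of angle $\pi-\theta_p$. The direction of $G$ is uniform, and both limits follow.

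Suppose now that $p=\infty$. The complement of $F_t$ is the cube $[0,t]^d$. It has volume $1/2$, and $tX$ is uniform on it. Hence
$$\operatorname{vol}(H\cap F_t)=\frac12-\frac12\Pr\left[s(X)>2^{1/d}\cdot\frac d2\right].$$
Since $1\le2^{1/d}\le1+1/d$, the threshold on the right is within $1/2$ of the mean of $s(X)$, whose standard deviation is $\sqrt{d/12}$. By the central limit theorem the probability tends to $1/2$, so the volume tends to $1/4$. □

Substituting the threshold of Theorem 3 into Theorem 2 gives $R_d\to1-\theta_p/\pi$. This proves Theorem 1. □

**Remark.** The calculation in [1] uses the uncentered second moments of $(U_1,U_1^p)$ as their covariance matrix. Identity (3) explains why the answer is nevertheless correct: that matrix is the true covariance after each coordinate is multiplied by a positive constant, and such a rescaling does not change signs.

## B Proof of Proposition 1

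We keep the notation of Appendix A, with $t$ as in Theorem 3. Implied constants may depend on $p$. Each of $\mu(H)$, $\mu(F_t)$ and $\mu(H\cap F_t)$ has the corresponding volume as its mean, and has variance at most $1/(4N)$. By (1) and Theorem 3, it therefore suffices to prove that $\mathbb E[\mu(\hat H\triangle H)]\to0$.

**The residual.** Let $r=y/b-s$, and evaluate all functions at $X$ inside expectations. The equation $bM\mathbf 1=v$ says that $\mathbb E[rX]=0$. In particular $\mathbb E[rs]=0$, so $b=\mathbb E[ys]/\mathbb E[s^2]$, and $bs$ is the multiple of $s$ closest to $y$ in $L^2$. The power mean inequality gives $y\ge s/d$, hence $b\ge1/d$.

For finite $p$, let $c=(p+1)^{-1/p}$. Then $|y-c|\le c^{1-p}|y^p-c^p|$, and $y^p$ is an average of $d$ independent variables in $[0,1]$ with mean $c^p$. So $\mathbb E[(y-c)^2]=O(1/d)$. For $p=\infty$ the same bound holds with $c=1$, because $\mathbb E[(1-y)^2]\le\mathbb E[1-y]=1/(d+1)$. Also $\mathbb E[(c-2cs/d)^2]=c^2/(3d)$. Consequently
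$$\mathbb E[r^2]\le b^{-2}\,\mathbb E[(y-2cs/d)^2]=O(d).$$
Put $\vec r=(r(x_i))_{i\le N}$. The vectors $r(x_i)x_i$ are independent with mean zero, so
$$\mathbb E\|A^T\vec r\|_2^2=N\,\mathbb E\big[r^2\|X\|_2^2\big]=O(Nd^2).\tag{4}$$

**The least singular value.** We use the following special case of [7, Theorem 5.39]. There are absolute constants $C,\kappa>0$ such that, for every $u\ge0$, an $N\times d$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$ has least singular value at least $\sqrt N-C\sqrt d-u$ with probability at least $1-2\exp(-\kappa u^2)$.

Obtain $W$ from $A$ by subtracting $1/2$ from every entry, and let $e=(1,\dots,1)/\sqrt N\in\mathbb R^N$. For every $w\in\mathbb R^d$, the vectors $Aw$ and $Ww$ have the same projection onto $e^\perp$. Thus $\|Aw\|_2\ge\|Ww\|_2-|e\cdot Ww|$, and
$$\sigma_{\min}(A)\ge\sigma_{\min}(W)-\|W^Te\|_2 .$$
Here $\mathbb E\|W^Te\|_2^2=d/12=o(N)$. Apply the cited bound to $\sqrt{12}\,W$ with $u=\sqrt d$. It follows that $\sigma_{\min}(A)\ge\sqrt N/4$ with probability tending to $1$.

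**Counting disagreements.** On that event, the vector with entries $f(x_i)-s(x_i)$ equals $A(A^TA)^{-1}A^T\vec r$, and its squared length is at most $16\|A^T\vec r\|_2^2/N$. Fix $\varepsilon>0$. The fraction of applicants with $|f-s|>\varepsilon\sqrt d$ is then at most
$$\frac{16\|A^T\vec r\|_2^2}{\varepsilon^2dN^2}.$$
By (4), this quantity has expectation $O(d/(\varepsilon^2N))$, which tends to $0$.

Every other applicant in $\hat H\triangle H$ lies in the slab $\{|s-d/2|\le\varepsilon\sqrt d\}$. By the central limit theorem, the volume of this slab has a limit of at most $2\sqrt{12}\,\varepsilon/\sqrt{2\pi}<3\varepsilon$. Hence $\limsup\mathbb E[\mu(\hat H\triangle H)]\le3\varepsilon$, and letting $\varepsilon\to0$ completes the proof. □
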